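\documentclass{article}

\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{claim}[thm]{Claim}

\newcommand{\half}{\frac{1}{2}}
\newcommand{\Prob}[1]{\mathbb{P}\left( #1 \right)}
\newcommand{\Exp}{\mathbb{E}}

\title{One-Step Community Recovery by DER \\ via a First Moment Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of the recovery guarantee of Kozdoba and Mannor for their community detection algorithm DER. The guarantee says that one iteration from a random start finds both communities of a $p,q$-stochastic block model when $p \geq C N^{-\half+\epsilon}$ and $p-q \geq c\sqrt{pN^{-\half+\epsilon}\log N}$. The original proof linearizes a log-likelihood ratio and then shows that counts of paths of length two are concentrated. We instead apply Markov's inequality to the square root of the likelihood ratio, which makes both steps unnecessary. The proof is self-contained and needs only the weaker assumption $\sqrt{N}(p-q)^2/(p\log N) \rightarrow \infty$.
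\end{abstract}

\section{Introduction}

Many community detection methods guess a partition of the vertices, fit a model to each part, and move every vertex to the part whose model explains it best. Such methods are easy to run and awkward to analyse. A random guess carries very little information, and the fitted models depend on the same edges that they are then used to score.

The Diffusion Entropy Reducer (DER) of Kozdoba and Mannor, \cite{KM}, is a method of this kind. The main theorem of \cite{KM} states that on a sufficiently dense Stochastic Block Model (SBM) with two equal communities, a single iteration of DER turns a random guess into the exact partition.

In this paper we give a simpler proof of that theorem. DER misplaces a vertex $i$ only if a certain product, with one factor for each neighbour of $i$, is at least $1$. Up to a common normalization, each edge of the graph affects at most two of the factors. The Cauchy--Schwarz inequality therefore allows us to take the expectation of each factor separately, and these expectations can be estimated directly. We never expand a logarithm or count paths, and we need no concentration bound for the degree of any vertex.

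Section \ref{lit_sec} describes the earlier proof and the origin of our tools, and Section \ref{algo_sec} recalls the algorithm. Section \ref{analytic_sec} states the theorem and outlines the argument. The complete proof is in Appendix \ref{proofs_sec}.

\section{Literature review}
\label{lit_sec}

Let $V$ be a set of $N$ vertices, divided into communities $P_1,P_2$ of size $N/2$, and let $0 \leq q < p \leq 1$. Put $p_{ij} = p$ if $i$ and $j$ lie in the same community (including the case $i=j$), and $p_{ij}=q$ otherwise. In the $p,q$-SBM, each pair of distinct vertices $i,j$ is joined with probability $p_{ij}$, independently of the other pairs. The threshold for exact recovery in this model was found in \cite{ABH} and \cite{MNS}, and a linear time algorithm for $p-q \geq N^{-\half+\epsilon}$ goes back to Condon and Karp, \cite{CK}. Other iterative schemes have been analysed from an informative start, \cite{ACBL}, \cite{LZ}, and from a random one, \cite{SWM}. Their update rules differ from that of DER.

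The only earlier proof of the DER guarantee that we know is the one in \cite{KM}. It replaces the log-likelihood ratio by a difference of two counts of paths of length two, at the price of three error terms. Chernoff bounds and six lemmas then control the degrees, the total degrees of the initial parts, the bias of the initialization, the degrees into each part, and the means and fluctuations of the path counts. The last of these lemmas is proved only in outline. We keep two observations from \cite{KM}: the expression of the update rule through degrees, and the fact that a random partition favours one community by about $\sqrt{N}$ vertices. None of its lemmas is used.

Our two tools are classical, and we prove each in a few lines. The first is the simplest case of Finner's generalization of H\"older's inequality, \cite{Finner}. Tail bounds under the same kind of limited dependence are known as read-$k$ bounds, \cite{GLSS}, and Finner's inequality was recently used to study majority dynamics on the SBM in \cite{DJW}. The second is a bound on an inverse moment, which combines the expansion of $1/x$ in inverse factorials, \cite{Stephan}, with integration of the generating function, \cite{CS}. Applying Markov's inequality to the square root of a likelihood ratio is the idea behind the Bhattacharyya bound in hypothesis testing. Our contribution is to show that these tools handle the DER rule directly, in its multiplicative form.

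\section{Algorithm}
\label{algo_sec}

The theorem concerns DER with $k=2$ components and walk length $L=1$, so we describe only this case, in the notation of \cite{KM}. Write $n_i$ for the set of neighbours of $i$ and $d_i = |n_i|$. For $S \subset V$ put $d(j,S) = |n_j \cap S|$ and $d_S = \sum_{i \in S} d_i$. DER represents a vertex $i$ by the uniform measure $w_i$ on $n_i$, and a set $S$ by the measure
\[
\mu_S(j) = \frac{1}{d_S}\sum_{i \in S} d_i w_i(j) = \frac{d(j,S)}{d_S}.
\]
The algorithm starts from a uniformly random partition $C_1,C_2$ of $V$ into halves, independent of the graph. In one iteration, each vertex $i$ is assigned to the index $l \in \{1,2\}$ with the larger score
\[
D(w_i,\mu_{C_l}) = \sum_{j \in V} w_i(j) \log \mu_{C_l}(j).
\]
Thus, when all the numbers $d(j,C_l)$ are positive, $D(w_i,\mu_{C_1}) > D(w_i,\mu_{C_2})$ is equivalent to
\begin{equation}
\label{eq:rule}
\prod_{j \in n_i} \left( \frac{d_{C_1}}{d_{C_2}} \cdot \frac{d(j,C_2)}{d(j,C_1)} \right) < 1 .
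\end{equation}
We say that DER \emph{recovers the partition after one iteration} if the two resulting sets are $P_1$ and $P_2$, in either order. A tie or an undefined score counts as a failure. Logarithms are natural.

\section{Analytic bounds}
\label{analytic_sec}

We prove the following quantitative form of Theorem 5.1 of \cite{KM}.

\begin{thm}
\label{thm:main}
Consider the $p,q$-SBM on $N$ vertices, and set
\[
\omega = \frac{\sqrt{N}\,(p-q)^2}{p \log N}.
\]
DER recovers the partition $P_1,P_2$ after one iteration with probability at least $1 - K/\omega - K/\log^2 N$, where $K$ is an absolute constant. In particular, for any fixed $\epsilon, C, c>0$, this probability tends to $1$ as $N \rightarrow \infty$ whenever
\begin{equation}
\label{eq:km}
p \geq C \cdot N^{-\half+\epsilon} \quad \mbox{and} \quad p-q \geq c\sqrt{pN^{-\half+\epsilon}\log N}.
\end{equation}
\end{thm}

The probability is over both the graph and the initialization. The last assertion is the theorem of \cite{KM}. It follows from the first because the second inequality in (\ref{eq:km}) says that $\omega \geq c^2 N^{\epsilon}$.

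The proof has three steps. First, we check that the initialization is slightly biased, and fix it. Second, we replace the ratio $d_{C_1}/d_{C_2}$ in (\ref{eq:rule}) by a constant just above $1$. The product then takes the form $\prod_{j \neq i} F_j$, where $F_j$ depends only on the edges at $j$ and equals $1$ if $j \notin n_i$. Third, since an edge has two endpoints,
\[
\mathbb{P}\Big( \prod_{j} F_j \geq 1 \Big) \leq \Exp \prod_j \sqrt{F_j} \leq \prod_j \sqrt{\Exp F_j},
\]
and a one-line identity shows that the right side is small for $i \in P_1$.

Only the first step requires $p$ to be larger than $N^{-\half}$. For an initialization with a fixed bias $\beta \in (0,\half]$, Claim \ref{claim:main} below gives recovery in one iteration as soon as $N(p-q)^2/(p+q) \geq (400/\beta) \log N$. This allows $p$ to be of order $(\log N)/N$.

\appendix

\section{Proofs}
\label{proofs_sec}

\subsection{Preliminaries}

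\begin{lem}[Finner, \cite{Finner}]
\label{lem:finner}
Let $F_1,\ldots,F_r$ be non-negative functions of independent Bernoulli variables $\xi_1,\ldots,\xi_m$. If each variable is an argument of at most two of the functions, then
\[
\Exp \prod_j \sqrt{F_j} \leq \prod_j \sqrt{\Exp F_j}.
\]
\end{lem}
\begin{proof}
Let $\Exp_m$ denote the average over $\xi_m$ alone. At most two factors depend on $\xi_m$, so Cauchy--Schwarz gives $\Exp_m \prod_j \sqrt{F_j} \leq \prod_j \sqrt{\Exp_m F_j}$. The functions $\Exp_m F_j$ of $\xi_1,\ldots,\xi_{m-1}$ again satisfy the hypothesis, and we conclude by induction on $m$.
\end{proof}

\begin{lem}
\label{lem:inverse}
Let $X$ be a sum of independent Bernoulli variables, with $\Exp X = m > 3$. Then
\[
\Prob{X=0} \leq e^{-m} \quad \mbox{and} \quad \Exp \frac{1}{\max(X,1)} \leq \frac{1}{m-3}.
\]
\end{lem}
\begin{proof}
Independence and $1+u \leq e^u$ give $\Exp (1-s)^X \leq e^{-ms}$ for $s \in [0,1]$. The case $s=1$ is the first bound. For every integer $x \geq 0$,
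\[
\frac{1}{\max(x,1)} \leq \frac{x+5}{(x+1)(x+2)} = \int_0^1 (1+3s)(1-s)^x \, ds.
\]
Hence the expectation is at most $\int_0^\infty (1+3s)e^{-ms}\,ds = \frac{m+3}{m^2} \leq \frac{1}{m-3}$.
\end{proof}

\subsection{Main result}

Let $N_1 = |C_1 \cap P_1|$, which also equals $|C_2 \cap P_2|$, and set
\[
\beta = \left| \frac{4N_1}{N} - 1 \right|, \qquad \gamma = \frac{p-q}{p+q}, \qquad \lambda = \frac{N(p+q)}{4}.
\]
Here $\beta$ is the bias of the initialization, and every vertex has expected degree $2\lambda - p$.

\begin{claim}
\label{claim:main}
Fix a partition $C_1,C_2$ into halves such that
\begin{equation}
\label{eq:bias}
\beta \leq \tfrac{1}{2} \quad \mbox{and} \quad \lambda \beta \gamma^2 \geq 100 \log N.
\end{equation}
Then DER started from $C_1,C_2$ recovers $P_1,P_2$ after one iteration with probability at least $1 - 5/\log^2 N$.
\end{claim}

\begin{proof}[Proof of Theorem \ref{thm:main}]
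Given the claim, it remains to bound the probability that (\ref{eq:bias}) fails. Since $\lambda\gamma^2 \geq N(p-q)^2/(8p) = \frac{1}{8}\omega\sqrt{N}\log N$, a failure implies $\beta > \half$ or $\beta < 800/(\omega\sqrt{N})$.

The variable $N_1$ is hypergeometric, with mean $N/4$ and variance $N^2/(16(N-1))$. By Chebyshev's inequality, $\Prob{\beta > \half} \leq 4/(N-1)$. By Stirling's formula, uniformly in $h$,
\[
\Prob{N_1 = h} = \binom{N/2}{h}^2 \Big/ \binom{N}{N/2} = O(N^{-\half}).
\]
The event $\beta < 800/(\omega\sqrt{N})$ allows at most $400\sqrt{N}/\omega + 1$ values of $N_1$. So (\ref{eq:bias}) fails with probability $O(1/\omega + N^{-\half})$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Claim \ref{claim:main}]
Name the communities so that $N_1 = (1+\beta)N/4$. Put $\theta = \beta\gamma \leq \half$ and $t = (\log N)/\lambda$. By (\ref{eq:bias}) we have $200 \log N \leq \lambda \leq N/2$, and therefore $1/\lambda \leq t \leq 1/200$. The sums $a_j = \sum_{v \in C_1} p_{jv}$ and $b_j = \sum_{v \in C_2} p_{jv}$ are
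\begin{equation}
\label{eq:ab}
(a_j,b_j) =
\begin{cases}
\big(\lambda(1+\theta),\ \lambda(1-\theta)\big) & \mbox{if } j \in P_1, \\
\big(\lambda(1-\theta),\ \lambda(1+\theta)\big) & \mbox{if } j \in P_2.
\end{cases}
\end{equation}
They lie in $[\lambda/2, 3\lambda/2]$. The means of $d(j,C_1)$ and $d(j,C_2)$ are within $1$ of $a_j$ and $b_j$, even if one edge at $j$ is forced to be present. Indeed, the absent loop at $j$ subtracts at most $1$, and the forced edge adds at most $1$.

\medskip
\noindent\emph{Removing the normalization.}
Both $d_{C_1}$ and $d_{C_2}$ have mean $M = \frac{N}{2}(2\lambda - p) \geq \lambda^2$. Each is a sum of independent edge indicators with coefficients in $\{0,1,2\}$, so its variance is at most $2M$. Let $\mathcal{E}$ be the event that
\[
|d_{C_l} - M| \leq tM \quad \mbox{and} \quad d(j,C_l) \geq 1 \qquad \mbox{for all } j \in V, \ l \in \{1,2\}.
\]
By Chebyshev's inequality and the first bound of Lemma \ref{lem:inverse},
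\begin{equation}
\label{eq:good}
\Prob{\mathcal{E}^c} \leq \frac{4}{t^2 M} + 2N e^{1-\lambda/2} \leq \frac{4}{\log^2 N} + 2eN^{-99}.
\end{equation}
Fix $i \in P_1$. For $j \neq i$, define
\[
F_j = \frac{1+t}{1-t} \cdot \frac{d(j,C_2)}{\max(d(j,C_1),1)} \ \mbox{ if } j \in n_i, \qquad F_j = 1 \ \mbox{ otherwise}.
\]
On $\mathcal{E}$, the product in (\ref{eq:rule}) is at most $\prod_{j \neq i} F_j$. So on $\mathcal{E}$ the vertex $i$ is assigned to the index $1$ unless $\prod_{j \neq i} F_j \geq 1$.

\medskip
\noindent\emph{The first moment bound.}
Let $r_j$ be the expectation of $F_j$ when the edge $ij$ is forced to be present, so that $\Exp F_j = 1 + p_{ij}(r_j - 1)$. The function $F_j$ depends only on the indicators of the edges at $j$. Each indicator is thus an argument of at most two of these functions, and Markov's inequality and Lemma \ref{lem:finner} give
\begin{equation}
\label{eq:markov}
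\mathbb{P}\Big(\prod_{j \neq i} F_j \geq 1\Big) \leq \prod_{j \neq i} \sqrt{\Exp F_j} \leq \exp\Big( \half \sum_{j \neq i} p_{ij}(r_j - 1) \Big).
\end{equation}
With the edge $ij$ forced, $d(j,C_1)$ and $d(j,C_2)$ are still sums of independent Bernoulli variables. They involve disjoint sets of edges, so they are independent of each other. By Lemma \ref{lem:inverse},
\begin{equation}
\label{eq:factor}
r_j \leq \frac{1+t}{1-t} \cdot \frac{b_j+1}{a_j-4} \leq \frac{b_j}{a_j} \cdot \frac{(1+t)(1+2t)}{(1-t)(1-8t)} \leq \frac{b_j}{a_j} + 39t.
\end{equation}
The second inequality uses $1/a_j, 1/b_j \leq 2t$. The third holds because $b_j/a_j \leq 3$ and the fraction involving $t$ is at most $1/(1-12t) \leq 1+13t$.

Since $Np/2 = \lambda(1+\gamma)$ and $Nq/2 = \lambda(1-\gamma)$, equation (\ref{eq:ab}) yields the identity
\[
\sum_{j \in V} p_{ij} \Big( \frac{b_j}{a_j} - 1 \Big)
= -\lambda(1+\gamma)\frac{2\theta}{1+\theta} + \lambda(1-\gamma)\frac{2\theta}{1-\theta}
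= -\frac{4\lambda\beta(1-\beta)\gamma^2}{1-\theta^2}.
\]
By (\ref{eq:bias}), this is at most $-200 \log N$. Omitting the term $j=i$ increases the sum by at most $1$. Together with (\ref{eq:factor}) and $t\sum_{j \in V} p_{ij} = 2\log N$, we obtain
\[
\sum_{j \neq i} p_{ij}(r_j - 1) \leq -200\log N + 1 + 78 \log N \leq -120 \log N.
\]
Hence the probability in (\ref{eq:markov}) is at most $N^{-60}$.

Exchanging $P_1$ with $P_2$ and $C_1$ with $C_2$ preserves $N_1$ and $\mathcal{E}$. So for $i \in P_2$, the probability that $\mathcal{E}$ holds and $i$ is not assigned to the index $2$ is also at most $N^{-60}$. By (\ref{eq:good}) and a union bound over the vertices, DER fails with probability at most
\[
\frac{4}{\log^2 N} + 2eN^{-99} + N^{-59} \leq \frac{5}{\log^2 N}. \qedhere
\]
\end{proof}

\end{document}
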